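\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{The Complexity of Ulam Sphere Sizes\\ for Multipermutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The size of an Ulam sphere of permutations can be calculated in polynomial time. For $r$-regular multipermutations the size depends on the center, and formulas have been given for the sorted center and for radius one. We ask whether an efficient method can exist for an arbitrary center and radius. We prove that the problem is \#P-complete for every fixed multiplicity $r\ge2$ when the number of symbols is unbounded, and for every fixed number $q\ge2$ of symbols when the multiplicity is unbounded. When both are unbounded, it is \#W[1]-hard with the radius $t$ as parameter, and under the Exponential Time Hypothesis it cannot be solved in time $f(t)n^{o(t/\log t)}$ for words of length $n$.
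\end{abstract}

\section{Introduction}

Farnoud, Skachek and Milenkovic \cite{FSM} introduced permutation codes in the Ulam metric to deal with large charge errors in flash memory. Farnoud and Milenkovic \cite{FM} carried the idea over to multipermutations. In both settings the packing and Gilbert--Varshamov bounds are expressed through sphere sizes.

Kong \cite{Kong}, continuing work with Hagiwara \cite{KH}, studied spheres of words in which each of $q$ symbols occurs $r$ times. He obtained a formula in terms of Young tableaux for the sorted center and any radius, and a formula in terms of duplication sets for any center and radius one. He left open the problem of finding a method for general centers and radii.

The closest related work concerns words whose composition is not prescribed. There, insertion--deletion balls of radius one were counted in \cite{SD} and analyzed further in \cite{BEY}, and edit distance balls of small radius were counted with automata in \cite{Touzet}. In the Ulam metric, median and center problems are NP-hard \cite{FGHK,Habib}, but their input consists of several permutations. We know of no earlier hardness result for the size of an Ulam sphere, where the input is a single word and a radius.

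This paper asks whether the method sought in \cite{Kong} can be efficient. We divide this into three questions. The first is: how many repetitions does it take to make sphere sizes hard? Two suffice. The problem is polynomial for $r=1$ and \#P-complete for each fixed $r\ge2$ (Theorem \ref{fixedr}).

The second question is: does the radius-one formula extend to a method whose polynomial degree is independent of the radius? When $q$ and $r$ are both unbounded it does not, unless FPT${}={}$\#W[1]. Under the Exponential Time Hypothesis (ETH), listing the sphere is optimal up to a logarithmic factor in the exponent (Theorem \ref{param}). This is caused by the prescribed composition. Without it, the words with a common subsequence of length $n-t$ with the center can be counted in time $2^{O(t)}\poly(n,q)$.

The third question is: does a small alphabet help? It helps for small radii and for approximation, but exact calculation remains \#P-complete for each fixed $q\ge2$, including the binary case (Theorem \ref{fixedq}). Table \ref{summary} collects the answers. Its algorithms are routine consequences of known results, and the hardness statements are the contribution of this paper.

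\begin{table}[h]
\caption{Calculating $|S(w,t)|$ for an arbitrary center $w$ of length $n=qr$}\label{summary}
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Parameters} & \textbf{Algorithm (Proposition \ref{easy})} & \textbf{Hardness}\\ \hline
$r=1$ or $q=1$ & polynomial time & \\ \hline
$r\ge2$ fixed & $n^{2t+O(1)}$ & \#P-complete (Theorem \ref{fixedr})\\ \hline
$q\ge2$ fixed & $2^{O(t)}n^{O(1)}$; approximation scheme & \#P-complete (Theorem \ref{fixedq})\\ \hline
$q,r$ unbounded & $n^{2t+O(1)}$ & \#W[1]-hard; no $f(t)n^{o(t/\log t)}$ under ETH (Theorem \ref{param})\\ \hline
\end{tabular}
\end{table}

Several general tools in our proofs come from elsewhere: the exchange of tails \cite{GV}, interpolation by repeating edges \cite{JVW}, M\"obius inversion between subgraph counts \cite{CDM}, and giving optimal solutions a dominant weight \cite{JVV}. The anchors of Section \ref{alphabet} play a role similar to the padding in the alignment gadgets of \cite{BK}.

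Section \ref{prelims} fixes notation and records the tractable cases. Section \ref{transfer} shows how to recover a weighted count of subsequences from sphere sizes. Section \ref{multiplicity} uses this to answer the first two questions, and Section \ref{alphabet} answers the third by a separate argument. Section \ref{conclusion} concludes. Two proofs are placed in the appendices.

\section{Preliminaries and Notation}\label{prelims}

We write $[n]=\{1,\dots,n\}$, and all intervals are intervals of integers. For a word $u$, its length is $|u|$ and the number of occurrences of a letter $a$ is $|u|_a$. The length of a longest common subsequence of $u$ and $v$ is $\ell(u,v)$.

A word is an \textbf{$r$-regular multipermutation}, or an $r$-regular word, if each of its letters occurs exactly $r$ times. If it has $q$ different letters, its length is $n=qr$. The names of the letters are immaterial. A word $a_1^ra_2^r\cdots a_q^r$ is called \textbf{sorted}.

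\begin{definition}[$S(w,t)$, Ulam sphere]
For a rearrangement $v$ of an $r$-regular word $w$, put $\mathrm d_\circ(v,w):=n-\ell(v,w)$. The sphere $S(w,t)$ is the set of rearrangements $v$ with $\mathrm d_\circ(v,w)\le t$.
\end{definition}

This is the metric of \cite{Kong}. It equals the least number of translocations, that is, moves of a single letter, which turn $w$ into $v$. The \textbf{sphere size problem} is to calculate $|S(w,t)|$ from $w$ and $t$. It belongs to \#P because $\ell$ is computable in polynomial time. All reductions below are Turing reductions.

\begin{proposition}\label{easy}
The sphere size problem can be solved in time $n^{2t+O(1)}$, and in polynomial time if $r=1$ or $q=1$. For fixed $q$ it can be solved in time $2^{O(t)}n^{O(1)}$, and it has a fully polynomial randomized approximation scheme.
\end{proposition}
\begin{proof}
For the first bound, list the results of all sequences of at most $t$ translocations and remove duplicates. The case $q=1$ is trivial. If $r=1$ and $t<n-1$, then $|S(w,t)|=n!-u_{n-t-1}(n)$, where $u_l(n)$ counts permutations with no increasing subsequence longer than $l$. Gessel's identity \cite{Gessel}
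\[
\sum_n u_l(n)\frac{x^{2n}}{n!^2}=\det\big(\mathrm I_{|i-j|}(2x)\big)_{i,j=1}^l,\qquad \mathrm I_k(2x)=\sum_j\frac{x^{2j+k}}{j!(j+k)!},
\]
gives this number in polynomial time.

Now fix $q$. To decide whether $\ell(v,w)\ge n-t$, it is enough to match positions at distance at most $t$. A row of the resulting banded table for $\ell$ is described by one entry and $2t$ increments in $\{0,1\}$. We count the words $v$ by dynamic programming over this row and the $q$ letter counts. Finally, $S(w,t)$ is accepted by a nondeterministic automaton of polynomial size, whose state records a position in $w$, the number of matches and the letter counts. The approximation scheme of \cite{ACJR} for counting the accepted words of a given length applies.
\end{proof}

Dropping the letter counts gives the bound $2^{O(t)}\poly(n,q)$ quoted in the introduction. We will use the following hardness results.
\begin{enumerate}
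\item[(H1)] Counting perfect matchings in bipartite graphs is \#P-complete \cite{Valiant}.
\item[(H2)] Counting independent sets in $3$-regular graphs is \#P-complete \cite{Greenhill}.
\item[(H3)] Let $H$ be a graph with $k$ edges and no isolated vertices, and let the vertices of a graph $G$ be partitioned into classes $V_h$, $h\in V(H)$. A \textbf{colored copy} of $H$ is an edge-preserving map $\phi$ with $\phi(h)\in V_h$ for all $h$. Counting colored copies is \#W[1]-hard with parameter $k$, since it includes counting cliques \cite{FG}. Under ETH, their existence cannot be decided in time $f(H)|V(G)|^{o(k/\log k)}$ for any function $f$ \cite{Marx}.
\end{enumerate}

\section{From Sphere Sizes to Subsequences}\label{transfer}

A translocation combines a deletion with an insertion. This section shows that the effect of the deletions can be isolated by comparing spheres around several centers.

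\begin{definition}[$E_w$, deletion enumerator]
For an $r$-regular word $w$, put
\[
E_w(x):=\sum_u\prod_a\frac{x^{r-|u|_a}}{(r-|u|_a)!},
\]
where $u$ ranges over the distinct subsequences of $w$ and $a$ over the different letters of $w$.
\end{definition}

\begin{theorem}\label{trans}
Given $N\ge1$ and an $r$-regular word $w$ with $r\ge2$, one can calculate $E_w$ modulo $x^{N+1}$ in time $\poly(|w|,N)$ using an oracle for sphere sizes. Every query has an $r$-regular center and radius at most $N$.
\end{theorem}

The proof is at the end of the section. It uses a power series that contains both $E_w$ and all the sphere sizes around $w$.

\begin{definition}[pattern, $\Phi_w$]
A \textbf{pattern} for $w$ is a word $p$ of any length over the letters of $w$ and a new symbol $*$, with $|p|_a\le r$ for each letter $a$ of $w$. Put $\delta(p,w):=|p|+|w|-2\ell(p,w)$. Write $p'\preceq p$ if $p'$ results from replacing some, possibly none, of the letters of $p$ by stars. Define
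\[
\mu_w(p):=\sum_{p'\preceq p}(-1)^{|p'|_*-|p|_*}z^{\delta(p',w)},\qquad
\wt_w(p):=\mu_w(p)\,y^{|p|_*}\prod_a\frac{x^{r-|p|_a}}{(r-|p|_a)!},\qquad
\Phi_w:=\sum_p\wt_w(p).
\]
\end{definition}

We have $\delta(p',w)\ge\delta(p,w)\ge|p|_*+\sum_a(r-|p|_a)$. Hence the coefficient of $z^j$ in $\Phi_w$ is a polynomial of degree at most $j$ in $x,y$. In other words, $\Phi_w$ lies in $\mathcal R:=\mathbb Q[[xz,yz,z]]$.

Let $\eta:\mathcal R\to\mathbb Q[[x]]$ be the ring homomorphism with $xz\mapsto x$, $yz\mapsto0$ and $z\mapsto0$. Let $\G$ act linearly on the coefficient of each power of $z$, by $\G(x^iy^j)=j!$ if $i=j$ and $\G(x^iy^j)=0$ otherwise. For a polynomial $\xi$ we have $\G(\xi)=\mathbb E\,\xi(\zeta,\bar\zeta)$, where $\zeta$ is a standard complex Gaussian variable.

\begin{lemma}\label{basic}
Let $w$ be an $r$-regular word with $\rho$ runs. Then
\begin{enumerate}
\item $\G(\Phi_w)=\sum_vz^{2\mathrm d_\circ(v,w)}$, summed over the rearrangements $v$ of $w$;
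\item $\eta(\Phi_w)=E_w$;
\item $\Phi_w=1+\big(\rho x+(|w|+1)y\big)z+O(z^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\G$ keeps only the patterns of length $|w|$. For these, $\G(\wt_w(p))$ is $\mu_w(p)$ times the number of rearrangements $v\succeq p$. M\"obius inversion gives $\sum_{p\preceq v}\mu_w(p)=z^{\delta(v,w)}$, which proves 1).

A term indexed by $p'\preceq p$ survives $\eta$ exactly when $p$ has no stars and $\delta(p',w)=|w|-|p|$. This means that $p'=p$ is a subsequence of $w$, which proves 2).

If $\delta(p',w)\le1$, then $p'$ is $w$, or $w$ with one letter deleted, or $w$ with one star inserted. In each case the only pattern $p\succeq p'$ is $p'$ itself. This proves 3).
\end{proof}

Put $T:=2N$ and $L:=2T(2T+1)+1$. A \textbf{wall} is a sorted $r$-regular word on $L$ letters. The next lemma, proved in Appendix \ref{appA}, says that a wall separates its two sides.

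\begin{lemma}\label{wall}
Let $A,U,B$ be $r$-regular words on disjoint alphabets, where $U$ is a wall. Then
\[
\Phi_{AUB}\,\Phi_U\equiv\Phi_{AU}\,\Phi_{UB}\pmod{z^{T+1}}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{trans}]
In every concatenation below, the factors are renamed so that their alphabets are disjoint. Let $U$ be a wall and put $\Psi_B:=\Phi_{UBU}/\Phi_U\in\mathcal R$. Lemma \ref{wall} and induction give
\begin{equation}\label{product}
\Phi_{UB_1UB_2\cdots UB_sU}\equiv\Phi_U\Psi_{B_1}\cdots\Psi_{B_s}\pmod{z^{2N+1}}.
\end{equation}
Using the empty word and an alternating word, put $X:=\Psi_\varnothing-1$ and $Y:=\Psi_{(12)^r}-1$. By Lemma \ref{basic}, $X=X_1z+O(z^2)$ and $Y=Y_1z+O(z^2)$, where
\[
X_1=L(x+ry),\qquad Y_1=X_1+2r(x+y).
\]
These forms are linearly independent because $r\ge2$. Therefore $\mathcal R=\mathbb Q[[X,Y,z]]$, and some polynomial $P$ of total degree at most $N$ satisfies $\Psi_w\equiv P(X,Y,z)\pmod{z^{N+1}}$. Consequently
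\begin{equation}\label{system}
\G\big(\Phi_UX^iY^jP(X,Y,z)\big)\equiv\G\big(\Phi_UX^iY^j\Psi_w\big)\pmod{z^{N+i+j+1}}\qquad(i+j\le N).
\end{equation}
This is a linear system for the coefficients of $P$. Expand the powers of $X$ and $Y$ binomially. By (\ref{product}) and Lemma \ref{basic}, all entries of the system can be calculated from polynomially many sphere sizes of radius at most $N$, with centers of polynomial length.

The system has only one solution. Otherwise let $Q\ne0$ be the difference of two solutions, and write $Q(X,Y,z)=\xi(x,y)z^e+O(z^{e+1})$ with $\xi\ne0$ and $\deg\xi\le e\le N$. Then (\ref{system}) gives $\G(\xi X_1^iY_1^j)=0$ for all $i+j\le N$. The products $X_1^iY_1^j$ span the polynomials of degree at most $N$, so
\[
0=\G\big(\xi(x,y)\xi(y,x)\big)=\mathbb E\,|\xi(\zeta,\bar\zeta)|^2,
\]
a contradiction. Thus Gaussian elimination finds $P$ in polynomial time.

The enumerator $E$ is multiplicative over concatenations with disjoint alphabets, so $\eta(\Psi_B)=E_UE_B$. Applying $\eta$ yields
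\[
E_UE_w\equiv P\big(E_U-1,\;E_UE_{(12)^r}-1,\;0\big)\pmod{x^{N+1}}.
\]
Here $E_U=(\sum_{j\le r}x^j/j!)^L$. The polynomial $E_{(12)^r}$ is found by counting leftmost embeddings of binary words according to their two letter counts, which takes polynomial time. Division by $E_U$ completes the calculation.
\end{proof}

\section{Fixed Multiplicity and Small Radius}\label{multiplicity}

This section answers the first two questions. Both proofs follow a lemma which encodes a family of sets in a single word.

\begin{theorem}\label{fixedr}
For each fixed $r\ge2$, the sphere size problem for $r$-regular centers, with an unbounded number of symbols, is \#P-complete.
\end{theorem}

\begin{theorem}\label{param}
When $q$ and $r$ are unbounded, the sphere size problem is \#W[1]-hard with parameter $t$. Under ETH it cannot be solved in time $f(t)n^{o(t/\log t)}$ for any function $f$.
\end{theorem}

Let $\mathcal C=(C_1,\dots,C_m)$ be a family of nonempty subsets of a finite set $V$, in which each element lies in at most $r$ sets. For $I\subseteq[m]$ and $u\in V$, let $d_I(u)$ be the number of $i\in I$ with $u\in C_i$.

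\begin{lemma}\label{sets}
Let $r\ge2$. There are power series $\theta=x+O(x^2)$, $f_0=1$ and $f_j=x^j/j!+O(x^{j+1})$ for $1\le j\le r$, which depend only on $r$ and are computable to order $N$ in time $\poly(r,N)$, with the following property. The series
\[
Z_{\mathcal C}:=\sum_{I\subseteq[m]}(-\theta)^{|I|}\prod_{u\in V}f_{d_I(u)}
\]
can be calculated modulo $x^{N+1}$, in time $\poly(m,|V|,r,N)$, from sizes of $r$-regular spheres of radius at most $N$.
\end{lemma}
\begin{proof}
For each $i$ take a new letter $a_i$ and form the block $a_i\,C_i\,a_i^{r-1}$, with the elements of $C_i$ in any order. Add one-letter blocks until each $u\in V$ occurs $r$ times. Let $w$ consist of all these blocks, with a sorted word on $N+1$ new letters between each two consecutive blocks.

A subsequence with at most $N$ deletions keeps a letter of every separator, so it determines what remains of each block. Modulo $x^{N+1}$, we may therefore calculate $E_w$ by choosing a distinct subsequence of each block and each separator independently.

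Fix the occurrences of letters of $V$ that are deleted. If a letter of $C_i$ survives in block $i$, deletions of $a_i$ on its two sides give different words. If none survives, the two sides merge. In these two cases the letter $a_i$ contributes, respectively,
\[
A=\sum_{j=0}^1\sum_{l=0}^{r-1}\frac{x^{j+l}}{(j+l)!}=1+2x+O(x^2)\qquad\text{and}\qquad A_0=\sum_{j=0}^r\frac{x^j}{j!}.
\]
With $\theta:=1-A_0/A$, its contribution is $A(1-\theta\chi_i)$, where $\chi_i$ indicates that all of $C_i$ is deleted from block $i$. Expand the product of these factors as a sum over $I$. In the term for $I$, a specified set of $d_I(u)$ occurrences of $u$ must be deleted, and its other occurrences are free. So $u$ contributes $F_{d_I(u)}$, where
\[
F_j:=\sum_l\binom{r-j}{l}\frac{x^{j+l}}{(j+l)!}.
\]
Put $f_j:=F_j/F_0$. Then $E_w\equiv A^mF_0^{|V|}A_0^{s}Z_{\mathcal C}\pmod{x^{N+1}}$, where $s$ is the number of different letters in the separators. Now apply Theorem \ref{trans}.
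\end{proof}

\begin{proof}[Proof of Theorem \ref{fixedr}]
Let $G$ be a $3$-regular graph on $[m]$, and let $n_{ij}$ be the number of $i$-element vertex sets spanning $j$ edges. For $1\le s\le 3m/2+1$, let $V$ contain $s$ copies of each edge, and let $C_k$ consist of the copies of the edges at vertex $k$. Each element lies in $2\le r$ sets, and
\[
Z_{\mathcal C}=\sum_{i,j}n_{ij}(-\theta)^if_1^{s(3i-2j)}f_2^{sj}.
\]
Lemma \ref{sets} gives this series to order $N=m(3s+1)$. The series multiplying $n_{ij}$ has lowest term $(-1)^i2^{-sj}x^{i(3s+1)}$.

Suppose that $n_{i'j}$ is known for all $i'<i$ and all $j$. Subtracting those terms and reading the coefficient of $x^{i(3s+1)}$ gives $\sum_jn_{ij}2^{-sj}$. As $s$ varies, these sums form an invertible Vandermonde system for the $n_{ij}$. By induction we obtain all $n_{ij}$ in polynomial time, and hence the number $\sum_in_{i0}$ of independent sets. The theorem follows from (H2).
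\end{proof}

\begin{proof}[Proof of Theorem \ref{param}]
Let $G,H,k$ be as in (H3), and take $r=|E(G)|+2$ and $N=3k$. For an edge $e=hh'$ of $H$, let $G_e$ be the set of edges of $G$ between $V_h$ and $V_{h'}$. A \textbf{transversal} chooses one edge from each $G_e$.

Let $\pi=(\pi_h)$, where $\pi_h$ is a partition of the edges of $H$ at $h$. Take as ground set the pairs $(u,B)$ with $u\in V_h$ and $B\in\pi_h$. To $uu'\in G_e$ assign the set $\{(u,B),(u',B')\}$, where $B\in\pi_h$ and $B'\in\pi_{h'}$ are the parts containing $e$.

For each $J\subseteq E(H)$, apply Lemma \ref{sets} to the sets coming from edges $e\in J$, and add the results with signs $(-1)^{k-|J|}$. Only the subfamilies $I$ meeting every $G_e$ remain. The term for $I$ has order $3|I|$, so the coefficient of $x^{3k}$ involves only transversals.

A transversal $I$ defines partitions $\tau(I)=(\tau_h)$, in which two edges at $h$ are in the same part when the edges chosen for them share their end in $V_h$. Up to the sign $(-1)^k$, the coefficient just calculated is
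\[
W(\pi)=\sum_I\prod_h\prod_{B\in\pi_h\wedge\tau_h}\frac1{|B|!},
\]
where $\wedge$ denotes the common refinement. Define $\beta_j$ by
\[
\sum_{j\ge1}\beta_j\frac{x^j}{j!}=\log\sum_{j\ge0}\frac{x^j}{j!^2}.
\]
By the exponential formula, $1/j!$ is the sum of $\prod_{B\in\sigma}\beta_{|B|}$ over the partitions $\sigma$ of a $j$-element set. Hence, ordering tuples of partitions by refinement,
\[
W(\pi)=\sum_{\sigma\le\pi}\Big(\prod_h\prod_{B\in\sigma_h}\beta_{|B|}\Big)\,\#\{I:\tau(I)\ge\sigma\}.
\]
M\"obius inversion gives the summand in which every $\sigma_h$ has one part. That summand is $\prod_h\beta_{\deg h}$ times the number of colored copies of $H$.

The factor is nonzero. Indeed, the product formula for the Bessel function $J_0$ gives $\sum_jx^j/j!^2=\prod_i(1+4x/z_i^2)$, where the $z_i$ are its positive zeros. Thus
\[
\beta_j=(-1)^{j-1}(j-1)!\sum_i(4/z_i^2)^j\ne0.
\]
The number of applications of Lemma \ref{sets} depends only on $H$. All queries have polynomial length and radius at most $3k$. Both assertions now follow from (H3).
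\end{proof}

\section{A Fixed Number of Symbols}\label{alphabet}

The preceding reductions need a supply of new letters. To answer the third question we use a different method, which counts the words outside a sphere of large radius. The auxiliary notation of Sections \ref{transfer} and \ref{multiplicity} is not used here.

\begin{theorem}\label{fixedq}
For each fixed $q\ge2$, the sphere size problem for centers with $q$ symbols, of unbounded multiplicity, is \#P-complete.
\end{theorem}

From a graph we construct a binary center such that almost every word outside the sphere describes a maximum independent set. We then show that all maximum independent sets are described equally often. The last subsection treats $q>2$ and completes the proof.

\subsection{Binary case: the center}

Let $G$ have $m$ vertices and independence number $\alpha$, with $2\le\alpha<m$. Put $c:=m^2$, $b:=2c$ and $h:=3m$. We call the elements of $[h]$ \textbf{columns}. Columns $m+1,\dots,2m$ are the vertices of $G$. Columns $1,\dots,m$ are \textbf{left anchors}, and columns $2m+1,\dots,3m$ are \textbf{right anchors}.

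List all the edges of $G$, with repetitions, as $u_eu'_e$ with $u_e<u'_e$ and $e\in[b]$. Let $\kappa$ be the concatenation of the $b$ \textbf{bands}
\[
(3m,\,3m-1,\dots,2m+1,\;u_e,\,u'_e,\;m,\,m-1,\dots,1),\qquad e=1,\dots,b.
\]
A set $J\subseteq[h]$ is \textbf{feasible} if $\kappa$ has no non-decreasing subsequence of length $b+1$ with entries in $J$. It is \textbf{optimal} if it consists of all the anchors and a maximum independent set. The restriction of a band to an optimal set is strictly decreasing.

\begin{lemma}\label{feasible}
A feasible set has at most $2m+\alpha$ elements, with equality only if it is optimal.
\end{lemma}
\begin{proof}
A set with more than $2m$ elements contains a left anchor and a right anchor. Suppose that it also contains $u_e$ and $u'_e$. Take the left anchor in the bands before $e$, then $u_e,u'_e$, and then the right anchor in the bands after $e$. This is a non-decreasing subsequence of length $b+1$.
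\end{proof}

Let $g$ be a large integer, to be chosen later, and put
\begin{gather*}
f:=(b+3)g,\qquad K:=(2h+1)f,\qquad D:=3(|\kappa|+1)K,\qquad x_i:=(3i+7)D,\qquad B:=x_h+D,\\
r:=B^2,\qquad H:=r-D,\qquad a:=H+c,\qquad \beta:=D-c=r-a.
\end{gather*}
To column $i$ we attach the intervals $I_i:=(x_i,x_i+K)$ and $I_i^+:=[x_i-f,x_i+K+f)$, and the \textbf{window} $(x_i,x_i+K+D)$.

\begin{definition}[marks, the center $w$]
A \textbf{guard} is a multiple of $g$ in $[g,x_h]$ that lies in no window. For $1\le\sigma\le|\kappa|$, \textbf{slot} $\sigma$ is the number $x_{\kappa(\sigma)}+3\sigma K$. It belongs to column $\kappa(\sigma)$ and to the band containing position $\sigma$. Guards and slots are called \textbf{marks}, and $M$ is their number.

The \textbf{height} of a one in a binary word is the number of zeros before it. The center $w$ has $r$ zeros, $a-M$ ones at height $0$, a single one at each mark, and $\beta$ ones at height $r$. A rearrangement $v$ of $w$ is \textbf{far} if $\ell(v,w)\le r+c$.
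\end{definition}

The marks are distinct multiples of $g$ in $[g,B)$. The number $M$ depends only on $m$, and $b<M\le\poly(m)$. We assume $g>M$. The word $w$ is $r$-regular, and the far words are those outside $S(w,r-c-1)$. We say that a one lies in a set when its height does.

Let $v$ be any binary word with $r$ zeros. A \textbf{chain} $\Pi$ is an order-preserving matching between ones of $v$ and ones of $w$. The \textbf{offset} of a pair is its height in $w$ minus its height in $v$. If the offsets are $o_1,\dots,o_j$, put
\[
\gamma(\Pi;o_0,o_{j+1}):=j-\sum_{k=0}^j\max(o_k-o_{k+1},0).
\]
We call the sum the \textbf{drop}. For $o_0=o_{j+1}=0$, it is the number of zeros of $v$ that must stay unmatched when $\Pi$ is completed to a common subsequence by adding zeros. Hence $\ell(v,w)=r+\max_\Pi\gamma(\Pi;0,0)$.

Let $p_i$ be the height of the $i$th one of $v$, and let $s_l$ be the number of zeros after its $l$th last one, with $p_0=s_0=0$. We may match the first run of $w$ to the earliest ones of $v$, and the last run to the latest. Therefore $\ell(v,w)-r$ is the largest value of the \textbf{gain}
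\begin{equation}\label{gain}
(i-p_i)+\gamma(\Pi;-p_i,s_l)+(l-s_l),
\end{equation}
where $0\le i\le a-M$, $0\le l\le\beta$, and $\Pi$ is a chain joining marks to ones of $v$ other than the first $i$ and the last $l$.

\subsection{Binary case: the far words}

A \textbf{ladder} is a chain that joins ones of height at most $B$ to marks and has nonnegative, non-decreasing offsets. If a one in $I_i^+$ is joined to a slot $\sigma$ of column $i$, the offset lies in
\begin{equation}\label{range}
(3\sigma K-K-f,\;3\sigma K+f].
\end{equation}
These ranges are disjoint, increase with $\sigma$, and lie in $[K,D-K]$. So a non-decreasing subsequence of $\kappa$ gives a ladder whenever the sets $I_i^+$ contain enough ones. In particular, for an anchor $i$, any $b$ ones in $I_i^+$ form a ladder with its $b$ slots. We call this a ladder of column $i$.

\begin{lemma}\label{ladder}
If $v$ is far, then $H\le p_a\le p_{a+1}\le H+b$. Every ladder with offsets at most $r-p_{a+1}$ has at most $b-(p_{a+1}-H)$ pairs.
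\end{lemma}
\begin{proof}
The word $1^a0^{r-\max(p_a,B)}$ is a common subsequence of $v$ and $w$. Since $H>B$, this forces $p_a\ge H$. A ladder therefore uses none of the last $\beta$ ones. For a ladder as in the statement with $j\ge0$ pairs, the gain (\ref{gain}) with $i=0$ and $l=\beta$ is $j-c+p_{a+1}-H$, and it is at most $c$.
\end{proof}

Let $J(v)$ be the set of columns $i$ for which $I_i^+$ contains more than $b$ ones of $v$.

\begin{lemma}\label{structure}
Let $v$ be far.
\begin{enumerate}
\item If $g\mid y$ and the interval $[y,y+g)\subseteq[0,x_h)$ meets no $I_i^+$, then it contains at most $b$ ones.
\item The set $J(v)$ is feasible.
\item If $J(v)$ is optimal, then $p_a=p_{a+1}=H$, and all ones of height at most $x_h$ lie in $\bigcup_{i\in J(v)}I_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{ladder}, no ladder with offsets at most $D-b$ has $b+1$ pairs. Together with (\ref{range}) this proves 2). For 1), suppose that the interval contains $b+1$ ones. If $y$ is in a window, join them to the guards $y+D-(b+1)g,\dots,y+D-g$. Otherwise join them to the guards $y+g,\dots,y+(b+1)g$. Either choice gives a forbidden ladder.

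For 3), a ladder of column $1$ and Lemma \ref{ladder} give $p_a=p_{a+1}=H$. So no ladder with offsets at most $D$ has $b+1$ pairs. We exclude three kinds of ones of height $p\le x_h$ by constructing such a ladder.

Suppose that $p$ is in no window, and take the first one of this kind. It can be joined to a guard at an offset in $[0,g]$. At least $b$ ones of $I_h^+$ come after it, so a ladder of column $h$ can follow.

Suppose that $p\in[x_i+K,x_i+K+D)$ for some $i<h$, and take the last one of this kind. It can be joined to a guard at an offset in $(D-g,D]$. At least $b$ ones of $I_1^+$ come before it, so a ladder of column $1$ can precede.

Finally, suppose that $p\in I_i$ with $i\notin J(v)$. The vertex $i$ has a neighbor in $J(v)$. The subsequence in the proof of Lemma \ref{feasible} uses column $i$ only once, so it gives a ladder with $b+1$ pairs.
\end{proof}

\begin{definition}[typical word]
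Let $J$ be optimal. A word $v$ is \textbf{$J$-typical} if
\begin{enumerate}
\item[(T1)] all its ones of height at most $x_h$ lie in $\bigcup_{i\in J}I_i$;
\item[(T2)] every $g$ consecutive heights inside $\bigcup_{i\in J}I_i\cup(x_h,r]$ contain a one;
\item[(T3)] at most $9D$ ones have height at most $B$.
\end{enumerate}
It is \textbf{typical} if it is $J$-typical for some optimal $J$. In that case $J=J(v)$.
\end{definition}

Suppose that $v$ is typical and $p_i>B$. Join its ones numbered $i+1,\dots,i+j$ to the first $j$ marks. Successive marks are at least $g$ apart, and these ones are at most $g$ apart by (T2). The offsets are thus negative, non-decreasing and at least $-p_i$. This chain $\Pi$ satisfies
\begin{equation}\label{collect}
\gamma(\Pi;-p_i,s)=j\qquad\text{for all }s\ge0.
\end{equation}
By (T3) we may take $i=a-M$, $j=M$ and $l=0$, which gives gain $a-p_{a-M}$. With Lemma \ref{structure}, it follows that
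\begin{equation}\label{cross}
p_{a-M}=p_{a+1}=H\qquad\text{for every far typical word.}
\end{equation}

\begin{lemma}\label{shape}
Let $v$ satisfy (T1) for an optimal $J$, let $0\le s\le D$, and let $\Pi$ be a chain using only marks with $\gamma(\Pi;0,s)>0$. Then its offsets lie in $(-M,s+M)$, and $\Pi$ is a concatenation $\Pi_L\Pi_0\Pi_R$ of possibly empty chains as follows.
\begin{enumerate}
\item Each pair of $\Pi_L$ joins a one in some $I_k$ to the guard $x_k$, at an offset in $(-M,0)$.
\item Each pair of $\Pi_0$ joins a one in some $I_k$, $k<h$, to a slot of column $k$, or a one above $x_h$ to a slot of column $h$. The bands of these slots strictly increase.
\item Each pair of $\Pi_R$ joins a one in some $I_k$, $k<h$, to the guard $x_k+K+D$, at an offset in $(D,D+M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The drop is less than $M$, which bounds the offsets. Since $M<g$, only the listed kinds of pairs are possible. They come in the stated order because of (\ref{range}), because $M<K$, and because the slots of column $h$ are the last marks and have offsets below $D-K$.

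Consider successive slots $\sigma',\sigma$ in $\Pi_0$. If they belong to the same column, then $\sigma'<\sigma$. Otherwise the first offset exceeds $(3\sigma'-1)K$ and the second is below $3\sigma K$, so again $\sigma'<\sigma$. The columns are non-decreasing and belong to $J$, whereas each band is strictly decreasing on $J$. Hence the bands differ.
\end{proof}

\begin{lemma}\label{equal}
The number $Z$ of far $J$-typical words depends only on $m$, $\alpha$ and $g$. It does not depend on $G$ or on the optimal set $J$.
\end{lemma}
\begin{proof}
Let $G'$ be another graph with the same $m$ and $\alpha$, with center $w'$ and an optimal set $J'$. The centers $w$ and $w'$ have the same guards and the same anchor slots. Let $v$ be far from $w$ and $J$-typical. Form $v'$ by translating the ones in each $I_k$, $k\in J$, to the interval of the corresponding column of $J'$, under the order-preserving bijection $J\to J'$. The ones in anchor intervals and those above $x_h$ do not move, and $v'$ is $J'$-typical. By symmetry it suffices to show that $v'$ is far from $w'$.

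Suppose instead that $(i,\Pi,l)$ has gain greater than $c$ for $v',w'$. The number $s_l$ is the same for $v$ and $v'$. We have $s_l\le D$ by (\ref{cross}), and $l-s_l\le c$ because $v$ is far.

First let $i\ge1$. If the $i$th one of $v'$ has height at most $B$, then $i\le9D$ and its height exceeds $x_1=10D$. The gain is then less than $-D+M+c<c$. If its height exceeds $B$, then (\ref{collect}) with $j=|\Pi|$ gives at least the same gain for $v,w$. Both cases are impossible.

Hence $i=0$, and Lemma \ref{shape} applies. The translation carries $\Pi_L$, $\Pi_R$ and the pairs using anchor slots to chains for $v,w$ with the same offsets. So $\Pi_0$ must contain a pair in a column below $h$, since otherwise all of $\Pi$ carries over.

By (T2), in $v$ the chain $\Pi_L$ can be followed by a ladder of column $h$, and $\Pi_R$ can be preceded by a ladder of column $1$. With $l=\beta$, the resulting gains are $\gamma(\Pi_L;0,0)+c$ and $\gamma(\Pi_R;D,D)+c$. Thus both $\gamma(\Pi_L;0,0)$ and $\gamma(\Pi_R;D,D)$ are nonpositive. The first offset of $\Pi_0$ is positive, while its last offset and $s_l$ are at most $D$. It follows that deleting $\Pi_L$ and $\Pi_R$ does not lower the original gain.

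Take the last pair of $\Pi_0$ in a column below $h$, and let $e$ be its band. At most $e-1$ pairs precede it. If its column is not a right anchor, replace it by a pair of column $2m+1<h$ in band $e$, which has a smaller offset. Replace all preceding pairs by pairs of column $1$ in bands $1,\dots,e-1$. The gain does not fall. The new chain uses only anchor slots, so it is also a chain for $v,w$. This contradicts the assumption that $v$ is far.
\end{proof}

The remaining far words are negligible. The proof of the next lemma is in Appendix \ref{appB}.

\begin{lemma}\label{rare}
For every constant $C_1$ there is an integer $C$ such that, with $g=m^C$, we have $Z>0$ and at most $r^{-m^{C_1}}Z$ far words are not typical.
\end{lemma}

\subsection{Non-binary case}

Fix $q\ge3$. Let $w^*$ be the $r$-regular word obtained from $w$ by replacing each one with the block $(q-1,\dots,2,1)$. Call a rearrangement $v$ of $w^*$ far if $\ell(v,w^*)\le r+c$.

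Let $\hat v$ result from replacing each nonzero letter of $v$ by a one. Let $\bar v$ result from deleting the ones of $\hat v$ numbered $a+1,\dots,a+(q-2)r$. Then $\bar v$ is a rearrangement of $w$, and
\begin{equation}\label{project}
\ell(\bar v,w)\le\ell(\hat v,w)\le\ell(v,w^*).
\end{equation}
In particular, $\bar v$ is far whenever $v$ is.

\begin{lemma}\label{lift}
A far binary word equals $\bar v$ for at most $r^{O(m^2)}$ far words $v$, with a constant depending on $q$. If it is typical, there is exactly one such $v$.
\end{lemma}
\begin{proof}
Let $v$ be far, and let $p_i$ refer to $\bar v$. The deleted ones lie in $[p_a,p_{a+1}]\subseteq[H,H+b]$, so there are at most $(qr)^{b+1}$ possibilities for $\hat v$.

Consider the sequence of nonzero letters of $v$. A \textbf{descent} is a pair of adjacent terms of this sequence in which the first is larger. Both letters of a descent can be matched within one block of $w^*$. Let $\Lambda_1$ consist of the first $a+(q-2)r+1$ terms, and let $\Lambda_2$ consist of the terms from number $a$ onward.

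If $\Lambda_1$ contains $j\le b+1$ disjoint descents, then $a+j$ of its letters embed in the first $a$ blocks. Following them by $r-p_{a+1}$ zeros shows that $j\le p_{a+1}-H\le b$. If $\Lambda_2$ contains $j\le b+1$ disjoint descents, then $\beta+j$ of its letters embed in the last $\beta$ blocks. Preceding them by $H$ zeros shows that $j\le b$. So there are at most $4b$ descents in all, and at most $(r+1)^{q(4b+1)}$ possible sequences. This proves the first assertion.

Now let $\bar v$ be typical. By (\ref{cross}), all deleted ones have height $H$, and $\Lambda_1$ has no descent. A ladder of column $1$ adds $b$ matched letters among the first $H$ zeros without losing any of those zeros, so $\Lambda_2$ has no descent either. This leaves a single candidate $v$, whose nonzero letters are non-decreasing.

This candidate is far. Each block of $w^*$ can match at most one of its letters, so $\ell(v,w^*)=\ell(\hat v,w)$. In (\ref{gain}) for $\hat v$, the ones numbered $a-M+1,\dots,a+(q-2)r$ can only be joined to marks, so at most $M$ of them are used. They all have height $H$ by (\ref{cross}), and $\bar v$ retains $M$ of them. Hence $\ell(\hat v,w)=\ell(\bar v,w)$.
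\end{proof}

\begin{proof}[Proof of Theorem \ref{fixedq}]
We reduce from (H1). We may assume that the bipartite graph has a perfect matching with $\alpha\ge2$ edges and has $m>\alpha$ edges in all, since the other cases are easy. Its line graph $G$ has independence number $\alpha$. The number $\nu\le2^m$ of maximum independent sets of $G$ is the number of perfect matchings.

Use the center $w$ if $q=2$ and $w^*$ otherwise. By Lemmas \ref{equal}, \ref{rare} and \ref{lift}, we can choose $g=m^C$, with $C$ depending only on $q$, so that the number of far words is $(\nu+\varepsilon)Z$ with $0\le\varepsilon\le2^{-m-2}$. The center has polynomial length $n=qr$. The number of far words is $n!/(r!)^q$ minus the size of its sphere of radius $n-r-c-1$.

Repeat the construction for the complete graph on $m$ vertices with the edges inside one $\alpha$-element set removed. This graph has a unique maximum independent set, so it gives $(1+\varepsilon')Z$ far words, with the same $Z$ and $0\le\varepsilon'\le2^{-m-2}$. The ratio of the two counts is within $1/4$ of $\nu$. Thus two sphere sizes determine $\nu$.
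\end{proof}

\section{Conclusion}\label{conclusion}

We asked whether Ulam sphere sizes can be calculated efficiently for arbitrary centers and radii. If either $r$ or $q$ is fixed and the other is unbounded, the problem is polynomial when the fixed value is $1$ and \#P-complete otherwise. If both are unbounded, then under ETH the exponent of the running time must grow almost linearly with the radius. These are worst-case statements, and they leave room for formulas at special centers such as the one in \cite{Kong}.

Two questions remain. We do not know whether time $f(t)n^{O(1)}$ is possible for fixed $r\ge2$. We also do not know whether there is an approximation scheme when the number of symbols is unbounded.

\appendices

\section{}\label{appA}
\begin{proof}[Proof of Lemma \ref{wall}]
Let $w$ be one of $AUB$, $U$, $AU$ and $UB$. For a letter $u$ of $U$, write $w=w_1u^rw_2$. Call $u$ \textbf{clean} in a pattern $p$ if $p=p_1u^rp_2$, where $p_1$ and $p_2$ are patterns for $w_1$ and $w_2$. The three alphabets are disjoint, so $\delta(p',w)$ is additive over the three pieces for every $p'\preceq p$. Therefore
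\begin{equation}\label{factor}
\wt_w(p)=\wt_{w_1}(p_1)\wt_{u^r}(u^r)\wt_{w_2}(p_2).
\end{equation}

We claim that if $\mu_w(p)\not\equiv0\pmod{z^{T+1}}$, then all but $T(2T+1)$ letters of $U$ are clean in $p$. An alignment with at most $T$ unmatched positions matches only positions at distance at most $T$. Suppose that the letter at position $j$ of $p$ does not occur in $w$ within distance $T$ of $j$. Then $\min(\delta(p',w),T+1)$ is unaffected by whether position $j$ is starred, and the terms of $\mu_w(p)$ cancel in pairs modulo $z^{T+1}$. So every letter of $p$ occurs in $w$ within distance $T$ of its position.

Also $\delta(p,w)\le T$. Fix an alignment of $p$ and $w$ with at most $T$ unmatched positions in total. Let the run $u^r$ occupy $[i,i+r-1]$ in $w$, and suppose that $[i-T,i+r-1+T]$ contains no unmatched position of either word. Then the run is matched to $r$ consecutive positions of $p$. A matched letter to their left belongs to $w_1$. An unmatched letter to their left has position less than $i-T$, so it also belongs to $w_1$. The right side is symmetric, and $u$ is clean. Each unmatched position excludes at most $2T+1$ runs, which proves the claim.

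Each side of the required congruence is a sum over pairs of patterns. Since $L>2T(2T+1)$, we may restrict both sums to pairs with a common clean letter. Given such a pair for $(AUB,U)$, take the first common clean letter $u$ in the order of $U$ and exchange the tails:
\[
(p_1u^rp_2,\ \tilde p_1u^r\tilde p_2)\longmapsto(p_1u^r\tilde p_2,\ \tilde p_1u^rp_2).
\]
The result is a pair for $(AU,UB)$. Whether an earlier letter is clean depends only on $p_1$ and $\tilde p_1$, so $u$ is still the first common clean letter. The map is therefore a bijection between the restricted sets of pairs. By (\ref{factor}) it preserves the product of the weights.
\end{proof}

\section{}\label{appB}
\begin{proof}[Proof of Lemma \ref{rare}]
Generate a word by tossing a fair coin until the $(r+1)$th zero appears, and discard that zero. The numbers of ones at heights $0,\dots,r$ are independent, and each equals $j$ with probability $2^{-j-1}$. All rearrangements of $w$ are equally likely, so we may compare probabilities in place of counts. Below, $\poly(m)$ denotes a polynomial independent of $g$.

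Put $\tau:=2m+\alpha$ and $F:=x_h+K-\tau(K-1)$. For an optimal $J$, condition (T1) says that $F$ specified heights are empty, so it has probability $2^{-F}$.

\emph{Upper bound.} Given (T1), condition (T2) fails with probability at most $(r+1)2^{-g}$. At most $hK+D\le2D$ heights up to $B$ are then available. If $j$ is the number of ones at such a height, then $\mathbb E\,(3/2)^j=2$. So (T3) fails with probability at most $2^{2D}(2/3)^{9D}\le2^{-D}$. By Lemma \ref{structure}, the far words that are not typical but have $J(v)$ optimal have total probability at most $2^h(r+2)2^{-F-g}$.

Every other far word that is not typical has $|J(v)|\le\tau-1$, by Lemmas \ref{feasible} and \ref{structure}. The number of heights in $[0,x_h+K)$ outside $\bigcup_{i\in J(v)}I_i^+$ is then at least
\[
x_h+K-(\tau-1)(K+2f)\ge F+g.
\]
By Lemma \ref{structure}, these heights contain at most $M':=b(B/g+h)\le\poly(m)$ ones. Choosing $J(v)$ and a set of $M'$ heights containing them bounds the probability by $2^hr^{M'}2^{-F-g+M'}$. Altogether,
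\begin{equation}\label{upper}
\Pr(\text{far and not typical})\le2^{-F-g}r^{\poly(m)}.
\end{equation}

\emph{Lower bound.} Fix an optimal $J$. Require (T1) and (T3), and require that no one lie within distance $M$ of $y$ or $y-D$ for any mark $y$. These conditions concern only the prefix ending with the $(B+1)$th zero. They hold with probability at least $2^{-F-2M(2M+1)-1}$.

Suppose that this prefix contains $j_0\le9D$ ones. Require the rest of the word to be $v_11^Mv_20^c$, where
\begin{itemize}
\item $v_1$ has $H-B-1$ zeros and $a-M-j_0$ ones, and each suffix has at least as many ones as zeros;
\item $v_2$ has $\beta$ zeros and $\beta$ ones, and each prefix has at least as many ones as zeros.
\end{itemize}
The length of $v_1$ is between $r$ and $2r$, and its excess of ones is between $1$ and $B=\sqrt r$. By the ballot theorem and Stirling's formula, there are at least $2^{|v_k|}r^{-O(1)}$ choices for each $v_k$. The words constructed thus have total probability at least $2^{-F}r^{-\poly(m)}$.

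They are rearrangements of $w$, and they satisfy $p_{a+1}=H$ and
\[
i-p_i\le c-M\quad(1\le i\le a-M),\qquad l-s_l\le-c\quad(1\le l\le\beta).
\]
We check that every gain (\ref{gain}) is at most $c$. If $i\ge1$, it is at most $(c-M)+M$. If $i=0$, we may assume that $\gamma(\Pi;0,s_l)>0$ and apply Lemma \ref{shape}. The heights left empty exclude all offsets in $(-M,M)$ and in $(D,D+M)$. So $l\ge1$ and $\Pi=\Pi_0$. This chain has at most one pair per band, and the gain is at most $b-c=c$.

All these words are therefore far. Any of them that is typical is $J$-typical, by (T1) and (T2). Subtracting (\ref{upper}) gives
\[
\Pr(\text{far and $J$-typical})\ge2^{-F}\big(r^{-\poly(m)}-2^{-g}r^{\poly(m)}\big).
\]
Since $r\le g^2\poly(m)$, comparison with (\ref{upper}) proves the lemma when $g=m^C$ and $C$ is large enough.
\end{proof}

\end{document}
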